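\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pa}{\widehat{\partial}^{\,\mathrm a}}

\begin{document}

\title[Optimality conditions on nonconvex sets]{Optimality conditions and sum rules on nonconvex sets via relative subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thinh, Chuong and Qin obtained optimality conditions, in terms of relative subdifferentials, for the sum of a Lipschitz function and a lower semicontinuous function on a convex subset of a reflexive space. We prove an approximate condition for every closed set in every Banach space with a Fr\'echet smooth norm, with calmness in place of Lipschitz continuity. The error is controlled by a tangential defect of the set, and the exact condition holds when the defect is zero. For a semialgebraic or, more generally, definable set in a Euclidean space, the defect is zero precisely at the points of Clarke regularity. Sum rules on nonconvex sets follow. We also prove a converse: at a vertex of a definable set, the exact condition holds for all Euclidean norms if and only if the set is Clarke regular there. An example shows that, without definability, even Clarke regularity at every point is not sufficient.
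\end{abstract}

\maketitle

\section{Introduction}

Necessary conditions in nonsmooth optimization usually describe the objective by subgradients and the constraint by a normal cone; see \cite{Clarke,Mor06,RW}. When the normal cone is large, such conditions can hold at many points that are not optimal. Subdifferentials relative to a set address this by building the constraint into the subdifferential and keeping only the subgradients that point in tangent directions.

A related question is which geometric properties of a set can replace convexity. Clarke regularity \cite{Clarke,RW} is the standard one. Shapiro and Al-Khayyal \cite{SA} introduced the stronger property of near convexity. Lewis and Pang \cite{LP} studied nearly radial sets, a class that contains all semialgebraic sets but not all Clarke regular ones.

The calculus of the relative constructions is recent. Mordukhovich, Wu and Yang \cite{MWY1,MWY2} proved a relative extremal principle and coderivative sum rules for closed convex sets in reflexive spaces. Qin, Thinh and Yao \cite{QTY,TQY} developed a finite-dimensional theory, again for convex sets. Yao, Meng, Li and Yang \cite{YMLY} allow nonconvex sets, but work with a different object, the projectional coderivative. The closest work to ours is that of Thinh, Chuong and Qin \cite{TCQ}, who introduced the relative subdifferentials $\widehat\partial^\epsilon_C$ and $\partial_C$ used below.

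We consider the problem
\begin{equation}\label{SP}\tag{SP}
\min\{f_1(x)+f_2(x)\mid x\in C\},
\end{equation}
where $C$ is a closed subset of a Banach space $X$. By \cite[Theorem~4.1]{TCQ}, a local solution $\bar x$ satisfies
\begin{equation}\label{rule}
0\in\partial_Cf_1(\bar x)+\partial_Cf_2(\bar x),
\end{equation}
as well as an approximate form of this inclusion. That theorem assumes that $C$ is convex, that $f_1$ is Lipschitz and $f_2$ is lower semicontinuous relative to $C$, and that $X$ is reflexive with a Fr\'echet smooth norm such that $X$ and $X^*$ are locally uniformly convex. No normal cone appears in \eqref{rule}, and the inclusion can fail for nonconvex sets even when both functions are linear.

Our main result, Theorem~\ref{main}, gives the approximate condition for an arbitrary closed set. It needs neither reflexivity nor local uniform convexity, and neither function has to be Lipschitz. The tolerance can be any number above $\ell\sqrt{2\theta}$, where $\ell$ is a calmness constant and $\theta$ is the \emph{tangential defect} of $C$ at $\bar x$. If $\theta=0$, then \eqref{rule} holds with subgradients of norm at most $\ell$. In $\R^n$, we show that $\theta=0$ exactly when $C$ is Clarke regular and nearly radial at $\bar x$, and that neither property alone implies \eqref{rule}. For definable sets, convexity is thus replaced by Clarke regularity at the single point $\bar x$. This admits cusps, which are not nearly convex. At a vertex, Clarke regularity is also necessary for \eqref{rule} to hold for all Euclidean norms (Theorem~\ref{converse}).

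The proof of Theorem~\ref{main} uses the classical doubling of variables \cite{CL,BZ}. For convex sets, the observation that the derivative of the coupling term is the duality image of a tangent vector is already used in \cite{MWY1,MWY2}. The additional point here is that a penalty of first order at $\bar x$ keeps the two variables so close to $\bar x$ that a much weaker tangency estimate suffices.

Section~2 collects definitions and known tools. Section~3 studies the tangential defect. Section~4 contains the optimality conditions and the sum rules, and Section~5 proves the converse. Section~6 states what remains open.

\section{Preliminaries and Basic Tools}

Throughout, $X$ is a real Banach space whose norm is Fr\'echet differentiable away from the origin. The duality mapping
\[
J(x):=\{x^*\in X^*\mid\langle x^*,x\rangle=\|x\|^2=\|x^*\|^2\}
\]
is then single-valued, homogeneous and norm-to-norm continuous, and it is the Fr\'echet derivative of $\frac12\|\cdot\|^2$. The space is Asplund, so bounded sequences in $X^*$ have weak$^*$ convergent subsequences; see \cite{Phelps} and \cite[Section~2.2]{Mor06}. Every space with separable dual, such as $c_0$, has an equivalent norm of this kind. A Hilbert space is identified with its dual, so that $J$ is the identity.

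We write $\B(x,r)$ for a closed ball, put $\bar\R:=\R\cup\{\pm\infty\}$, and use the sum norm on products. For $f:X\to\bar\R$, the function $f_C$ equals $f$ on $C$ and $\infty$ elsewhere. We call $f$ \emph{lower semicontinuous (lsc)}, or \emph{Lipschitz}, \emph{relative to $C$ around $\bar x$} if its restriction to $C\cap U$ has that property for some neighborhood $U$ of $\bar x$.

For $x\in C$, the tangent cone $T(x,C)$ consists of the limits of sequences $v_k$ such that $x+t_kv_k\in C$ for some $t_k\to0^+$. For $\varphi$ finite at $x$ and $\epsilon\ge0$, the \emph{analytic $\epsilon$-subdifferential} is
\[
\pa_\epsilon\varphi(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{u\to x}\frac{\varphi(u)-\varphi(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\epsilon\Big\}.
\]
The limiting subdifferential $\partial\varphi(\bar x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\pa_{\epsilon_k}\varphi(x_k)$ with $\epsilon_k\to0^+$, $x_k\to\bar x$ and $\varphi(x_k)\to\varphi(\bar x)$. Applied to the indicator function $\delta_C$, these constructions give the set of $\epsilon$-normals $\widehat N_\epsilon(x,C)$, the regular normal cone $\widehat N:=\widehat N_0$, and the limiting normal cone $N(\bar x,C)$. The \emph{geometric $\epsilon$-subdifferential} is
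\[
\widehat\partial_\epsilon\varphi(x):=\{x^*\mid(x^*,-1)\in\widehat N_\epsilon((x,\varphi(x)),\operatorname{epi}\varphi)\}.
\]

\begin{defi}[{\cite[Definition~3.1]{TCQ}}]
For $f$ finite at $x\in C$, set
\[
\widehat\partial^\epsilon_Cf(x):=\widehat\partial_\epsilon f_C(x)\cap J(T(x,C)).
\]
The \emph{limiting subdifferential relative to $C$}, denoted by $\partial_Cf(\bar x)$, consists of the weak$^*$ limits of sequences $x_k^*\in\widehat\partial^{\epsilon_k}_Cf(x_k)$ with $\epsilon_k\to0^+$, $C\ni x_k\to\bar x$ and $f(x_k)\to f(\bar x)$.
\end{defi}

By \cite[Theorem~1.86]{Mor06}, we have $\pa_\epsilon\varphi(x)\subset\widehat\partial_\epsilon\varphi(x)$, and each $x^*\in\widehat\partial_\epsilon\varphi(x)$ with $\epsilon<1$ lies in $\pa_{\epsilon'}\varphi(x)$ for $\epsilon'=\epsilon(1+\|x^*\|)/(1-\epsilon)$. Weak$^*$ convergent sequences are bounded. Hence $\partial_Cf(\bar x)$ can equally be computed from sequences
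\begin{equation}\label{seq}
x_k^*\in\pa_{\epsilon_k}f_C(x_k)\cap J(T(x_k,C)),
\end{equation}
and we always do so.

Two rules follow directly from the definition of $\pa_\epsilon$. If $g$ is Fr\'echet differentiable at $x$, $h$ is Lipschitz with constant $\lambda$, and $e^*\in X^*$, then
\begin{equation}\label{perturb}
x^*\in\pa_\epsilon(\varphi+g+h)(x)\ \Longrightarrow\ x^*-\nabla g(x)+e^*\in\pa_{\epsilon+\lambda+\|e^*\|}\varphi(x).
\end{equation}
If $c:[0,b)\to C$ is a $C^1$ arc with $c(0)=x$, and $f\circ c$ has a right derivative at $0$, then
\begin{equation}\label{arc}
x^*\in\pa_\epsilon f_C(x)\ \Longrightarrow\ \langle x^*,c'(0)\rangle\le(f\circ c)'(0)+\epsilon\|c'(0)\|.
\end{equation}

A locally closed set $C\subset\R^n$ is \emph{Clarke regular} at $\bar x$ if $N(\bar x,C)=\widehat N(\bar x,C)$. We use the following facts from \cite[Chapter~6]{RW}.
\begin{itemize}
\item[(F1)] The cone $\widehat N(x,C)$ is the polar of $T(x,C)$. Locally, the graph of $N(\cdot,C)$ is the closure of the graph of $\widehat N(\cdot,C)$.
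\item[(F2)] The set $C$ is Clarke regular at $\bar x$ if and only if $\dist(v,T(x,C))\to0$ as $C\ni x\to\bar x$, for every $v\in T(\bar x,C)$ \cite[Corollary~6.29]{RW}.
\item[(F3)] If $w\notin T(x,C)$, there is a unit vector $p\in N(x,C)$ such that $\langle p,w\rangle=\dist(w,T(x,C))$ \cite[Proposition~6.27]{RW}.
\end{itemize}

\emph{Definable} means definable in an o-minimal expansion of the real field. Semialgebraic sets are the basic example. We use the following facts from \cite[Chapters~3, 4, 6 and 7]{vdD}.
\begin{itemize}
\item[(D1)] A definable set is a finite disjoint union of definable $C^1$ manifolds. A definable set lying over a definable base $M$, with fibers of dimension at most $m$, has dimension at most $\dim M+m$. For nonempty definable $G$, one has $\dim(\cl G\setminus G)<\dim G$.
\item[(D2)] Let $G\subset(\R^n\setminus\{0\})\times\R^m$ be definable, and let $(0,p)\in\cl G$. Then there is a continuous arc $(\gamma,\nu)$ on some interval $[0,b]$ that starts at $(0,p)$ and lies in $G$ for $t>0$, with $\gamma\in C^1([0,b])$ and $\|\gamma(t)\|=t$ in the Euclidean norm.
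\end{itemize}
Statement (D2) is the curve selection lemma after reparametrization by $\|\gamma\|$. The arc $\gamma$ is $C^1$ up to $0$ because each coordinate of $\gamma'$ has a limit by the monotonicity theorem, and this limit equals that of the corresponding coordinate of the bounded function $\gamma(t)/t$.

\section{The Tangential Defect and Its Properties}

For a convex set, $y-x\in T(x,C)$ whenever $x,y\in C$. We measure the failure of this inclusion against the distance to the reference point.

\begin{defi}[Tangential defect]
For $\bar x\in C$, let $\theta(\bar x,C)$ be the infimum of the numbers $\theta>0$ such that
\begin{equation}\label{defect}
\dist\big(J(y-x),J(T(x,C))\big)\le\theta\,(\|x-\bar x\|+\|y-\bar x\|)
\end{equation}
for all $x,y\in C$ in some neighborhood of $\bar x$.
\end{defi}

Since $0\in J(T(x,C))$, we always have $0\le\theta(\bar x,C)\le1$. Convex sets have zero defect at every point.

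\begin{pro}\label{basic}
Let $C$ be locally closed around $\bar x\in C$.

{\rm(i)} If $\theta(\bar x,C)=0$ and $x^*\in J(T(\bar x,C))$, then $\dist(x^*,J(T(x,C)))\to0$ as $C\ni x\to\bar x$. In a Hilbert space, $\theta(\bar x,C)=0$ therefore implies that $T(\bar x,C)$ is convex.

{\rm(ii)} If $X$ is uniformly smooth and
\begin{equation}\label{primal}
\dist(y-x,T(x,C))=o(\|x-\bar x\|+\|y-\bar x\|)\quad\text{as }x,y\to\bar x\text{ in }C,
\end{equation}
then $\theta(\bar x,C)=0$.
\end{pro}

\begin{proof}
(i) Write $x^*=J(v)$ with $v\in T(\bar x,C)$. Given $\epsilon>0$, take a neighborhood $U$ on which \eqref{defect} holds with $\theta=\epsilon$. Choose $t>0$ and $y=\bar x+tw\in C\cap U$ with $\|w\|\le\|v\|+1$ and $\|J(w)-x^*\|\le\epsilon$. Divide \eqref{defect} by $t$ and let $x\to\bar x$ with $y$ fixed. Since $J((y-x)/t)\to J(w)$, we obtain
\[
\limsup_{C\ni x\to\bar x}\dist(x^*,J(T(x,C)))\le\epsilon(\|v\|+2).
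\]
This proves the first claim. In a Hilbert space it says that $T(\cdot,C)$ is lower semicontinuous at $\bar x$. By \cite[Theorem~4.1.8]{AF}, $T(\bar x,C)$ then equals the Clarke tangent cone, which is convex.

(ii) The vectors $(y-x)/(\|x-\bar x\|+\|y-\bar x\|)$ lie in the unit ball, and their distance to $T(x,C)$ tends to zero. In a uniformly smooth space, $J$ is uniformly continuous on bounded sets. The claim follows by homogeneity.
\end{proof}

Near convexity \cite{SA} is condition \eqref{primal} with $o(\|x-y\|)$ on the right. Thus \eqref{primal} holds for nearly convex sets, including smooth manifolds and amenable sets \cite[Section~8]{LP}. The set $C$ is \emph{nearly radial} at $\bar x$ \cite{LP} if
\[
\dist(\bar x-x,T(x,C))=o(\|x-\bar x\|)\quad\text{as }C\ni x\to\bar x.
\]
The next theorem identifies the sets of zero defect in finite dimensions.

\begin{thm}\label{geom}
Let $C$ be a subset of the Euclidean space $\R^n$ that is locally closed around $\bar x\in C$. The following are equivalent:

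{\rm(i)} $\theta(\bar x,C)=0$, that is, \eqref{primal} holds;

{\rm(ii)} $C$ is Clarke regular and nearly radial at $\bar x$.

\noindent If $C$ is definable, they are also equivalent to

{\rm(iii)} $C$ is Clarke regular at $\bar x$.
\end{thm}

\begin{proof}
Assume $\bar x=0$. If (i) holds, Clarke regularity follows from Proposition~\ref{basic}(i) and (F2). Near radiality is the case $y=0$ of \eqref{primal}.

Assume (ii). Given $\epsilon>0$, near radiality and (F1) provide an open neighborhood $U$ of $0$ such that
\begin{equation}\label{radial}
\langle p,-x\rangle\le\epsilon\|p\|\,\|x\|
\end{equation}
for all $x\in C\cap U$ and $p\in\widehat N(x,C)$. By taking limits, \eqref{radial} also holds for $p\in N(x,C)$.

Suppose that (i) fails. By (F3), there are $c>0$, points $x_k,y_k\to0$ in $C$ with $r_k:=\|x_k\|+\|y_k\|>0$, and unit vectors $p_k\in N(x_k,C)$ such that
\[
\langle p_k,y_k-x_k\rangle\ge cr_k.
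\]
Along a subsequence, $p_k\to p\in N(0,C)$ and $y_k/r_k\to v\in T(0,C)$. Since \eqref{radial} gives $\limsup_k\langle p_k,-x_k\rangle/r_k\le0$, we get $\langle p,v\rangle\ge c$. This contradicts Clarke regularity, so (i) holds.

It remains to see that a definable set is nearly radial. For semialgebraic sets this is in \cite{LP}, and we include the argument. If near radiality fails, then for some $c>0$ the origin lies in the closure of the definable set
\[
\{x\in C\setminus\{0\}\mid\dist(-x,T(x,C))\ge c\|x\|\}.
\]
Take an arc $\gamma$ in this set as in (D2). As $-\gamma'(t)\in T(\gamma(t),C)$ for $0<t<b$, we have $\|\gamma(t)/t-\gamma'(t)\|\ge c$. This is impossible, because both terms tend to $\gamma'(0)$.
\end{proof}

\begin{remark}\label{norms}
Condition \eqref{primal} and Clarke regularity do not depend on the norm of $\R^n$. Every norm on $\R^n$ that is differentiable away from the origin is uniformly smooth. By Proposition~\ref{basic}(ii), the conditions of Theorem~\ref{geom} give $\theta(\bar x,C)=0$ for all such norms.
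\end{remark}

\section{Optimality Conditions and Calculus Rules on Nonconvex Sets}

Let $f_1,f_2$ be finite at $\bar x\in C$. We call $\bar x$ a \emph{calm solution} of \eqref{SP} with constant $\ell\ge0$ if
\begin{equation}\label{calm}
f_1(x)+f_2(y)+\ell\|x-y\|\ge f_1(\bar x)+f_2(\bar x)\quad\text{for all }x,y\in C\text{ near }\bar x.
\end{equation}
This is calmness in the sense of Clarke \cite{Clarke} for the constraint $x=y$. If $f_1$ is Lipschitz relative to $C$ around $\bar x$ with modulus $\ell$, then a local solution $\bar x$ is calm with constant $\ell$.

Calmness also covers pairs of non-Lipschitz functions. For instance, let $f_1=g+\delta_{S_1}$ and $f_2=\delta_{S_2}$, where $g$ is $L$-Lipschitz and $S_1,S_2\subset C$ are closed. If $\dist(x,S_1\cap S_2)\le\kappa\dist(x,S_2)$ for $x\in S_1$ near a local solution, then that solution is calm with constant $L\kappa$.

\begin{thm}\label{main}
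Let $C\subset X$ be locally closed around $\bar x\in C$, and let $f_1,f_2$ be finite at $\bar x$ and lsc relative to $C$ around $\bar x$. Suppose that $\bar x$ is a calm solution of \eqref{SP} with constant $\ell$.

{\rm(i)} For every $\delta>0$ and every $\eta>\ell\sqrt{2\theta(\bar x,C)}$, there are points $x_i\in C\cap\B(\bar x,\delta)$ with $|f_i(x_i)-f_i(\bar x)|\le\delta$ and functionals
\[
x_i^*\in\pa_\eta(f_i)_C(x_i)\cap J(T(x_i,C))\subset\widehat\partial^\eta_Cf_i(x_i),\qquad i=1,2,
\]
such that $\|x_1^*+x_2^*\|\le\eta$ and $\|x_i^*\|\le\ell+\eta$.

{\rm(ii)} If $C$ is convex, then {\rm(i)} holds for all $\eta>0$ with $x_1^*+x_2^*=0$ and $\|x_i^*\|\le\ell$.

{\rm(iii)} If $\theta(\bar x,C)=0$, there is $x^*\in\partial_Cf_1(\bar x)$ with $-x^*\in\partial_Cf_2(\bar x)$ and $\|x^*\|\le\ell$. In particular, \eqref{rule} holds.
\end{thm}

\begin{proof}
We may assume that $\bar x=0$ and $f_1(0)=f_2(0)=0$.

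(i) Since $\theta(0,C)\ell^2/\eta<\eta/2$, we can choose $\theta>\theta(0,C)$ and $\sigma\in(0,\eta/2)$ with
\begin{equation}\label{param}
\frac{\theta\ell^2}{2\sigma}<\frac\eta2.
\end{equation}
Take $\rho\in(0,\delta]$ so small that $S:=C\cap\B(0,\rho)$ is closed, the functions $f_i$ are lsc and at least $-\delta$ on $S$, and \eqref{defect} and \eqref{calm} hold for $x,y\in S$. Fix $t>0$ with $\ell t<\sigma\rho$, and define on $S\times S$
\[
\Phi(x,y):=f_1(x)+f_2(y)+\ell\sqrt{\|x-y\|^2+t^2}+\sigma(\|x\|+\|y\|).
\]
This function is lsc and bounded below, and $\Phi(0,0)=\ell t$. Ekeland's variational principle \cite[Theorem~2.26]{Mor06} gives $(x_1,x_2)\in S\times S$ such that $\Phi(x_1,x_2)\le\ell t$ and
\begin{equation}\label{ekeland}
\Phi(x_1,x_2)\le\Phi(x,y)+\Big(\frac\eta2-\sigma\Big)(\|x-x_1\|+\|y-x_2\|)\quad\text{for all }x,y\in S.
\end{equation}

Put $d:=\|x_1-x_2\|$, $r:=\|x_1\|+\|x_2\|$ and $s:=\sqrt{d^2+t^2}$. From $\Phi(x_1,x_2)\le\ell t$ and \eqref{calm} we obtain $\sigma r\le\ell(t+d-s)$. Since $d\le s$ and $t+d\le\sqrt2\,s\le\frac32s$, it follows that
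\begin{equation}\label{key}
\sigma r\le\ell t\qquad\text{and}\qquad\sigma r\le\frac{\ell s}2.
\end{equation}
The first inequality shows that $r<\rho$, so $S$ coincides with $C$ near $x_1$ and near $x_2$. As $s\ge t$, we also have $f_1(x_1)+f_2(x_2)\le0$. Together with $f_i\ge-\delta$, this gives $|f_i(x_i)|\le\delta$.

Set
\[
p_1:=\frac\ell sJ(x_2-x_1),\qquad p_2:=\frac\ell sJ(x_1-x_2)=-p_1.
\]
Then $\|p_i\|=\ell d/s\le\ell$. The partial Fr\'echet derivatives of $\ell\sqrt{\|x-y\|^2+t^2}$ at $(x_1,x_2)$ are $-p_1$ and $-p_2$. Fixing one variable at a time in \eqref{ekeland} and applying \eqref{perturb}, we get
\[
p_i\in\pa_{\eta/2}(f_i)_C(x_i),\qquad i=1,2.
\]
Each set $J(T(x_i,C))$ is a cone. Hence \eqref{defect}, the second inequality in \eqref{key}, and \eqref{param} yield
\[
\dist\big(p_i,J(T(x_i,C))\big)\le\frac\ell s\,\theta r\le\frac{\theta\ell^2}{2\sigma}<\frac\eta2.
\]
Choose $x_i^*\in J(T(x_i,C))$ with $\|x_i^*-p_i\|<\eta/2$. By \eqref{perturb}, $x_i^*\in\pa_\eta(f_i)_C(x_i)$. The norm estimates follow from $p_1+p_2=0$ and $\|p_i\|\le\ell$.

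(ii) For convex $C$, the defect is zero and $p_i\in J(T(x_i,C))$. We can therefore take $x_i^*=p_i$.

(iii) Apply (i) with $\eta=\delta=1/k$ to obtain $x_{ik}$ and $x_{ik}^*$. Since $\|x_{1k}^*\|\le\ell+1/k$, a subsequence of $\{x_{1k}^*\}$ converges weak$^*$ to some $x^*$ with $\|x^*\|\le\ell$. Along it, $x_{2k}^*$ converges weak$^*$ to $-x^*$. The two inclusions now hold by the definition of $\partial_C$.
\end{proof}

Parts (ii) and (iii) contain \cite[Theorem~4.1]{TCQ}. Combining (iii) with Theorem~\ref{geom} and Remark~\ref{norms} gives the following statement.

\begin{cor}\label{tame}
Let $\R^n$ carry any norm that is differentiable away from the origin, and let $C\subset\R^n$ be closed, definable and Clarke regular at $\bar x$. Then \eqref{rule} holds for all $f_1,f_2$ satisfying the assumptions of Theorem~\ref{main}.
\end{cor}

The examples below use the standard Euclidean norm.

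\begin{exam}[A cusp]
Let $C:=\{(a,b)\mid b^2=a^3\}$. Here $T(0,C)=\R_+e_1$, and the tangent lines at other points converge to $\R e_1$. Thus $C$ is Clarke regular and Corollary~\ref{tame} applies. The pairs $(t^2,\pm t^3)$ show that $C$ is not nearly convex at $0$.

For $f_1(a,b):=-|a|$ and $f_2:=0$, one finds $\partial_Cf_1(0)=\{-e_1\}$ and $\partial_Cf_2(0)=\{0\}$. So \eqref{rule} detects that $0$ is not a local solution. The usual condition $0\in\partial f_1(0)+N(0,C)$ does not, because $e_1\in\partial f_1(0)$ and $-e_1\in N(0,C)$.
\end{exam}

The next example shows that neither property in Theorem~\ref{geom}(ii) suffices for \eqref{rule} on its own, even when $f_1$ is linear.

\begin{exam}\label{sharp}
(i) [\emph{A nearly radial set}] Let $C:=\R_+e_1\cup\R_+e_2\subset\R^2$, $f_1(a,b):=-a+2b$ and $f_2(a,b):=2a-b$. The origin solves \eqref{SP}. By \eqref{arc}, the sets in \eqref{seq} are empty at the origin when $\epsilon_k<1$. The other points give
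\[
\partial_Cf_1(0)=\{-e_1,2e_2\},\qquad\partial_Cf_2(0)=\{2e_1,-e_2\},
\]
so \eqref{rule} fails.

(ii) [\emph{A set that is Clarke regular everywhere}] Identify $\R^3$ with $\R\times\mathbb C$, let $e:=(1,0)$, and put
\[
\Psi(t,s):=\big(t+s,\ t(t-s)\exp(\mathrm i/t)\big),\qquad t>0,\quad0\le s\le t.
\]
Let $C$ be the image of $\Psi$ together with the origin. For fixed $z=t+s$, the modulus $t(2t-z)$ of the second component is strictly increasing in $t\in[z/2,z]$, so $\Psi$ is injective. It is proper as a map into the half-space $\{z>0\}$. It is an immersion, because
\[
\Psi_s=\big(1,-t\exp(\mathrm i/t)\big),\qquad
\Psi_t-\Psi_s=\Big(0,\Big(3t-s-\mathrm i\,\frac{t-s}t\Big)\exp(\mathrm i/t)\Big)\ne0.
\]
Hence $C$ is closed, and $C\setminus\{0\}$ is a smooth embedded surface with boundary, which is Clarke regular. Its boundary consists of the spiral $\Gamma:=\{\Psi(t,0)\mid t>0\}$ and the open ray through $e$.

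We have $T(0,C)=\R_+e$. The tangent cone at $\Psi(t,s)$ contains $e$ if $s=t$, and it contains $\Psi_s=e+O(t)$ if $s<t$. By (F2), $C$ is Clarke regular at the origin as well.

Let $f_1(z,w):=2z$. Let $f_2(z,w):=-z$ on $\Gamma\cup\{0\}$ and $f_2:=\infty$ elsewhere. The origin solves \eqref{SP}. Consider a limit $v$ of a sequence \eqref{seq} for $f_1$ or $f_2$. After passing to a subsequence, one of three cases occurs.

\emph{The base points lie on $\Gamma$.} There the tangent cone is $\R\Psi_t+\R_+\Psi_s$. Along a further subsequence, $\Psi_s\to e$ and $\Psi_t\to e+\tau$ for a unit vector $\tau\perp e$. Thus $v=\alpha(e+\tau)+\beta e$ with $\beta\ge0$. Applying \eqref{arc} along $\Gamma$ in both directions gives
\[
2\alpha+\beta=\langle v,e+\tau\rangle=\lambda,
\]
where $\lambda=2$ for $f_1$ and $\lambda=-1$ for $f_2$. It follows that $\langle v,e\rangle\ge\lambda/2$ and $\alpha\le\lambda/2$.

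\emph{The base points lie in $C\setminus(\Gamma\cup\{0\})$.} This can happen only for $f_1$. Applying \eqref{arc} in the directions $\pm\Psi_s$, or $\pm e$ on the ray, gives $\langle v,e\rangle=2$.

\emph{The base points equal $0$.} Then the sequence and its limit lie in $\R_+e$. This cannot happen for $f_2$, since $(f_2(u)-\langle\beta e,u\rangle)/\|u\|\to-1-\beta$ as $u\to0$ along $\Gamma$.

Consequently, each $v_2\in\partial_Cf_2(0)$ satisfies $v_2\notin\R e$ and $\langle v_2,e\rangle\ge-\frac12$. Each $v_1\in\partial_Cf_1(0)$ satisfies $v_1\in\R e$ or $\langle v_1,e\rangle\ge1$. Therefore $v_1+v_2\ne0$, and \eqref{rule} fails.
\end{exam}

We now derive sum rules from Theorem~\ref{main}. Part (ii) below extends the limiting sum rule of \cite[Theorem~4.2]{TCQ} to nonconvex sets and nonreflexive spaces. Part (i) does not require the convexity of $J(T(x,C))$ assumed there.

\begin{thm}\label{sum}
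Let $C$ be locally closed around $\bar x\in C$, with $\theta(x,C)=0$ for all $x\in C$ near $\bar x$. Let $f_1$ be Lipschitz and $f_2$ be lsc relative to $C$ around $\bar x$, both finite at $\bar x$.

{\rm(i)} One has
\[
\partial_C(f_1+f_2)(\bar x)\subset\partial(f_1+f_2)_C(\bar x)\subset\partial_Cf_1(\bar x)+\partial_Cf_2(\bar x)+N(\bar x,C).
\]

{\rm(ii)} If $X$ is a Hilbert space or, more generally, if $J(T(x,C))$ is convex for all $x\in C$ near $\bar x$, then
\begin{equation}\label{sumrule}
\partial_C(f_1+f_2)(\bar x)\subset\partial_Cf_1(\bar x)+\partial_Cf_2(\bar x).
\end{equation}
\end{thm}

\begin{proof}
Let $x^*\in\partial(f_1+f_2)_C(\bar x)$. Choose $\epsilon_k\to0^+$, points $u_k\to\bar x$ in $C$, and $u_k^*\in\pa_{\epsilon_k}(f_1+f_2)_C(u_k)$ converging weak$^*$ to $x^*$, with convergence of the function values. As $f_1$ is continuous relative to $C$, we have $f_2(u_k)\to f_2(\bar x)$. The functions
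\[
h_k(x):=-\langle u_k^*,x-u_k\rangle+2\epsilon_k\|x-u_k\|
\]
have a common Lipschitz constant, and $u_k$ is a local minimizer of $f_1+f_2+h_k$ on $C$.

For large $k$, apply Theorem~\ref{main}(i) at $u_k$ to the pair $(f_1,f_2+h_k)$, with $\eta=\epsilon_k$ and any $\delta=\delta_k\in(0,\epsilon_k]$. We obtain points $x_{ik}\in C\cap\B(u_k,\delta_k)$ with $f_i(x_{ik})\to f_i(\bar x)$, and bounded sequences $x_{ik}^*\in J(T(x_{ik},C))$ with $\|x_{1k}^*+x_{2k}^*\|\to0$. By \eqref{perturb},
\begin{equation}\label{split}
x_{1k}^*\in\pa_{\epsilon_k}(f_1)_C(x_{1k}),\qquad x_{2k}^*+u_k^*\in\pa_{3\epsilon_k}(f_2)_C(x_{2k}).
\end{equation}
Along a subsequence, $x_{1k}^*$ converges weak$^*$ to some $x_1^*\in\partial_Cf_1(\bar x)$, and $x_{2k}^*+u_k^*$ converges weak$^*$ to $x^*-x_1^*$. In particular, $x^*-x_1^*\in\partial(f_2)_C(\bar x)$.

(i) The first inclusion is clear from \eqref{seq}. For the second, it remains to show that
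\[
\partial(f_2)_C(\bar x)\subset\partial_Cf_2(\bar x)+N(\bar x,C).
\]
Take $x^*$ in the left-hand side, and define $u_k,u_k^*,h_k$ as above with $f_1=0$. This time apply Theorem~\ref{main}(i) to the pair $(h_k,f_2)$. The resulting functionals are again bounded. Along a subsequence, $x_{2k}^*$ converges weak$^*$ to some $x_2^*\in\partial_Cf_2(\bar x)$. Moreover, \eqref{perturb} gives $x_{1k}^*+u_k^*\in\widehat N_{3\epsilon_k}(x_{1k},C)$. Hence $x^*-x_2^*\in N(\bar x,C)$.

(ii) In a Hilbert space, the convexity assumption holds by Proposition~\ref{basic}(i). Let $x^*\in\partial_C(f_1+f_2)(\bar x)$. In the construction leading to \eqref{split}, we may take $u_k^*\in J(T(u_k,C))$. By Proposition~\ref{basic}(i), we may choose $\delta_k$ so that
\[
\dist(u_k^*,J(T(x,C)))<\epsilon_k\quad\text{for all }x\in C\cap\B(u_k,\delta_k).
\]
Pick $w_k^*\in J(T(x_{2k},C))$ with $\|w_k^*-u_k^*\|<\epsilon_k$. Since $J(T(x_{2k},C))$ is a convex cone, \eqref{split} gives
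\[
x_{2k}^*+w_k^*\in\pa_{4\epsilon_k}(f_2)_C(x_{2k})\cap J(T(x_{2k},C)).
\]
Passing to the limit, we obtain $x^*-x_1^*\in\partial_Cf_2(\bar x)$.
\end{proof}

In particular, \eqref{sumrule} holds on every closed definable subset of a Euclidean space that is Clarke regular near $\bar x$. Outside Hilbert spaces, the normal cone in part (i) cannot simply be omitted, even for convex sets.

\begin{pro}
Let $\dim X\ge3$. If \eqref{sumrule} holds at $\bar x=0$ for every two-dimensional subspace $C$ and all $f_1,f_2\in X^*$, then $X$ is a Hilbert space.
\end{pro}

\begin{proof}
Let $M$ be a two-dimensional subspace and let $m^*\in M^*$. Choose $u\in M$ with $\langle m^*,u\rangle=\|m^*\|^2=\|u\|^2$. Every norm-preserving extension of $m^*$ to $X$ equals $J(u)$. So this extension is unique, and we denote it by $Em^*$. Note that $E(J(u)|_M)=J(u)$ for all $u\in M$.

For $f\in X^*$ and $x\in M$,
\[
\pa_\epsilon f_M(x)\cap J(M)=\{J(u)\mid u\in M,\ \|(J(u)-f)|_M\|\le\epsilon\}.
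\]
Bounded subsets of $M$ are relatively compact and $J$ is continuous, so $\partial_Mf(0)=\{E(f|_M)\}$. Thus \eqref{sumrule} says that the homogeneous map $E$ is additive, and $E$ is a linear isometry. The formula $\langle m^*,Px\rangle:=\langle Em^*,x\rangle$ then defines a linear projection $P$ of norm one from $X$ onto $M$. By Kakutani's theorem \cite{Kak}, a Banach space of dimension at least three that has such a projection onto every two-dimensional subspace is a Hilbert space.
\end{proof}

\section{Characterization of Clarke Regularity via Relative Subdifferentials}

This section proves a converse to Corollary~\ref{tame}. We call $\bar x\in C\subset\R^n$ a \emph{vertex} of $C$ if some linear functional is positive on $T(\bar x,C)\setminus\{0\}$. For example, the origin is a vertex of every subset of $\R^n_+$ that contains it.

\begin{thm}\label{converse}
Let $\bar x$ be a vertex of a closed definable set $C\subset\R^n$. The following are equivalent:

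{\rm(i)} $C$ is Clarke regular at $\bar x$;

{\rm(ii)} for every norm on $\R^n$ that is differentiable away from the origin, \eqref{rule} holds for all $f_1,f_2$ satisfying the assumptions of Theorem~\ref{main};

{\rm(iii)} for every norm induced by an inner product, \eqref{rule} holds whenever $f_1$ is linear, $f_2$ is lsc and finite at $\bar x$, and $\bar x$ is a local solution of \eqref{SP}.
\end{thm}

The proof relies on the following lemma. Its dimension count is of the kind used for subdifferential graphs in \cite{DL}. We regard normals as linear functionals, so that the normal cones do not depend on the norm.

\begin{lem}\label{generic}
Let $0$ be a vertex of a closed definable set $C\subset\R^n$ that is not Clarke regular at $0$. Put
\[
G:=\{(x,q)\mid x\in C\setminus\{0\},\ q\in\widehat N(x,C)\}.
\]
Then there are linear functionals $p$ and $z$ such that $(0,p)\in\cl G$, $z$ is positive on $T(0,C)\setminus\{0\}$, and $p-z\notin N(0,C)$.
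\end{lem}

\begin{proof}
Let $N_0:=\{q\mid(0,q)\in\cl G\}$. By (F1), $N(0,C)=\widehat N(0,C)\cup N_0$. Hence there is $p\in N_0\setminus\widehat N(0,C)$.

The set $G$ is definable. Partition $C\setminus\{0\}$ into finitely many definable $C^1$ manifolds. At a point of such a manifold $M$, every regular normal to $C$ vanishes on the tangent space of $M$. The fibers of $G$ over $M$ thus have dimension at most $n-\dim M$, and (D1) gives $\dim G\le n$. Since $\{0\}\times N_0\subset\cl G\setminus G$, we get $\dim N_0<n$. So $N_0$ has empty interior.

The functionals that are positive on $T(0,C)\setminus\{0\}$ form a nonempty open cone $Z$. As $\widehat N(0,C)$ is closed and does not contain $p$, the set $\{z\in Z\mid p-z\notin\widehat N(0,C)\}$ is open and nonempty. It therefore contains some $z$ with $p-z\notin N_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Corollary~\ref{tame} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails, and assume $\bar x=0$. We construct data that violate (iii).

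Take $G$, $p$ and $z$ from Lemma~\ref{generic}, and an arc $(\gamma,\nu)$ on $[0,b]$ starting at $(0,p)$ as in (D2). Put $u:=\gamma'(0)\in T(0,C)\setminus\{0\}$. For $0<t<b$, both $\pm\gamma'(t)$ are tangent to $C$ at $\gamma(t)$, so $\langle\nu(t),\gamma'(t)\rangle=0$. Hence $\langle p,u\rangle=0$.

Since $\langle z,u\rangle>0$, there is an inner product for which $u\perp\ker z$ and $\|u\|^2=\langle z,u\rangle$. We use it from now on, and identify functionals with vectors through it. Then $z=u$.

Let $f_1(x):=\langle u-p,x\rangle$, and let $v\in\partial_Cf_1(0)$ be the limit of a sequence $v_k$ as in \eqref{seq}. Then
\[
v_k\in T(x_k,C),\qquad v_k-(u-p)\in\widehat N_{\epsilon_k}(x_k,C),
\]
and so $\langle v_k-(u-p),v_k\rangle\le\epsilon_k\|v_k\|$. In the limit, $\|v\|^2\le\langle u-p,v\rangle$ and $v+p-u\in N(0,C)$. The number $c:=\dist(p-u,N(0,C))$ is positive by Lemma~\ref{generic}, because $N(0,C)$ is closed. Therefore
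\begin{equation}\label{first}
c^2\le\|v\|^2\le\langle u-p,v\rangle\quad\text{for all }v\in\partial_Cf_1(0).
\end{equation}

Choose $\lambda\in(0,1)$ with $\lambda\|u\|^2<c^2$. Define $f_2(x):=-\lambda\langle u,x\rangle$ on the compact set $\gamma([0,b])$, and $f_2:=\infty$ elsewhere. This function is lsc. Since
\[
(f_1+f_2)(\gamma(t))=(1-\lambda)\|u\|^2t+o(t),
\]
the origin is a local solution of \eqref{SP}.

Let $w\in\partial_Cf_2(0)$ be the limit of a sequence $w_k$ as in \eqref{seq}. Its base points have the form $\gamma(t_k)$ with $t_k\to0$. If $t_k=0$, then $w_k\in T(0,C)$, and the positivity of $z=u$ together with \eqref{arc} gives
\[
0\le\langle u,w_k\rangle\le-\lambda\|u\|^2+\epsilon_k\|u\|.
\]
This is false for large $k$, so eventually $0<t_k<b$. Then $\langle\nu(t_k),w_k\rangle\le0$ by (F1). Applying \eqref{arc} along $\gamma$ in both directions, we also get
\[
|\langle w_k+\lambda u,\gamma'(t_k)\rangle|\le\epsilon_k\|\gamma'(t_k)\|.
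\]
In the limit, $\langle p,w\rangle\le0$ and $\langle u,w\rangle=-\lambda\|u\|^2$. Thus
\[
\langle u-p,-w\rangle\le\lambda\|u\|^2<c^2.
\]
By \eqref{first}, $-w\notin\partial_Cf_1(0)$. Hence \eqref{rule} fails, and so does (iii).
\end{proof}

\begin{remark}
Definability is needed in both directions. Example~\ref{sharp}(ii) satisfies (i) at a vertex but violates (iii). On the other hand, the set $C=\{0\}\cup\{1/k\mid k\ge1\}\subset\R$ is not Clarke regular at its vertex $0$, yet it satisfies (ii). Indeed, let $f$ be lsc relative to $C$ and finite at $0$. Either $0$ is a local minimizer of $f$ on $C$, or $f(1/k)\to f(0)$ along a subsequence of the isolated points $1/k$. In both cases $0\in\partial_Cf(0)$.
\end{remark}

\section{Concluding Remarks}

The optimality condition \eqref{rule} holds at every calm solution at which the constraint set has zero tangential defect, in any Banach space with a Fr\'echet smooth norm. For definable sets in $\R^n$, the requirement on the set is Clarke regularity at that one point, and at vertices it is optimal in the sense of Theorem~\ref{converse}. In Hilbert spaces, zero defect near the reference point also gives the sum rule \eqref{sumrule}.

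Necessity has been proved only at vertices, and only when the inner product is allowed to vary. We have not determined the exact class of sets for one fixed norm, or at points that are not vertices. We also do not know whether the order $\sqrt\theta$ in Theorem~\ref{main}(i) is the best possible.

\begin{thebibliography}{99}

\bibitem{AF} {\sc J.-P. Aubin and H. Frankowska}, {\em Set-Valued Analysis}, Birkh\"auser, Boston, 1990.

\bibitem{BZ} {\sc J. M. Borwein and Q. J. Zhu}, {\em Techniques of Variational Analysis}, Springer, New York, 2005.

\bibitem{Clarke} {\sc F. H. Clarke}, {\em Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{CL} {\sc M. G. Crandall and P.-L. Lions}, {\em Viscosity solutions of Hamilton--Jacobi equations}, Trans. Amer. Math. Soc., 277 (1983), 1--42.

\bibitem{vdD} {\sc L. van den Dries}, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, Cambridge, 1998.

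\bibitem{DL} {\sc D. Drusvyatskiy and A. S. Lewis}, {\em Semi-algebraic functions have small subdifferentials}, Math. Program., 140 (2013), 5--29.

\bibitem{Kak} {\sc S. Kakutani}, {\em Some characterizations of Euclidean space}, Japan. J. Math., 16 (1939), 93--97.

\bibitem{LP} {\sc A. S. Lewis and C. H. J. Pang}, {\em Lipschitz behavior of the robust regularization}, SIAM J. Control Optim., 48 (2009), 3080--3104; arXiv:0810.0098.

\bibitem{Mor06} {\sc B. S. Mordukhovich}, {\em Variational Analysis and Generalized Differentiation I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{MWY1} {\sc B. S. Mordukhovich, P. Wu and X. Yang}, {\em Relative well-posedness of truncated constrained systems accompanied by variational calculus}, arXiv:2212.02727.

\bibitem{MWY2} {\sc B. S. Mordukhovich, P. Wu and X. Yang}, {\em Stability criteria and calculus rules via conic contingent coderivatives in Banach spaces}, arXiv:2401.04907.

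\bibitem{Phelps} {\sc R. R. Phelps}, {\em Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Springer, Berlin, 1993.

\bibitem{QTY} {\sc X. Qin, V. D. Thinh and J.-C. Yao}, {\em On new generalized differentials with respect to a set and their applications}, arXiv:2307.15389.

\bibitem{RW} {\sc R. T. Rockafellar and R. J-B Wets}, {\em Variational Analysis}, Springer, Berlin, 1998.

\bibitem{SA} {\sc A. Shapiro and F. Al-Khayyal}, {\em First-order conditions for isolated locally optimal solutions}, J. Optim. Theory Appl., 77 (1993), 189--196.

\bibitem{TCQ} {\sc V. D. Thinh, T. D. Chuong and X. Qin}, {\em Non-subdifferentiability optimality and mean value theorems via new relative subdifferentials}, arXiv:2410.10065.

\bibitem{TQY} {\sc V. D. Thinh, X. Qin and J.-C. Yao}, {\em Formulas for calculating of generalized differentials with respect to a set and their applications}, arXiv:2311.08741.

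\bibitem{YMLY} {\sc W. Yao, K. Meng, M. Li and X. Yang}, {\em Projectional coderivatives and calculus rules}, arXiv:2210.11706.

\end{thebibliography}
\end{document}
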